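# Asymptotically Sharp Approximation Thresholds in the SNR for Max-Min Power Control with Unrestricted Interference Cancellation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely a polynomial-time algorithm can approach the max-min rate of $K$ interfering links whose receivers may decode any number of interferers. The links use Gaussian point-to-point codes at constant power, and the channel gains are arbitrary. Let $\Gamma$ bound the total signal-to-noise ratio (SNR) at each receiver under full power. Unless P = NP, the best approximation factor is $(1+o(1))\ln\Gamma$ for successive cancellation and $(1+o(1))\ln\Gamma/\ln\ln\Gamma$ for optimal receivers, as $\Gamma\to\infty$. One power vector, computed by linear programming, attains both factors. If cancellation leaves a fraction $\varepsilon$ of each decoded signal, the best factor is $(1+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$, with no bound on the SNR. In terms of $K$ alone, the two receiver types separate. Optimal receivers admit an $O(\sqrt K)$-approximation, although $K^{2/5-\eta}$ is NP-hard for every $\eta>0$. With successive cancellation, even $K^{1-\eta}$ is NP-hard.

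***Index Terms***— Approximation algorithms, hardness of approximation, interference cancellation, joint decoding, power control

## 1. INTRODUCTION

Consider $K$ single-antenna links that share a channel and must all support one common rate. If every receiver treats interference as noise, the best transmit powers follow from a sequence of linear programming (LP) problems. If receivers can decode and remove interference, raising one transmitter's power may either harm or help another link. The monotonicity behind classical power control is then lost.

Karipidis, Yuan and Larsson [1] formulated the resulting max-min problem. They set aside general successive interference cancellation (SIC) and allowed one cancellation per receiver. For that case they gave a mixed-integer formulation and sketched an NP-hardness proof. Their sequel with He [2] gives complexity results and a mixed-integer formulation for SIC, and [3] treats the related link activation problem. For fixed powers, Baccelli, El Gamal and Tse [4] found the rates that optimal receivers support with Gaussian point-to-point codes. Inapproximability is known for joint channel assignment and power allocation without cancellation [5]. We know of no earlier approximation guarantee or inapproximability factor for max-min power control with unrestricted cancellation.

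In this work, we determine how much of the optimal rate can be secured in polynomial time. The answer depends on the largest total SNR $\Gamma$ at any receiver, and we find it up to a factor $1+o(1)$. The table lists the results.

| Receivers | Factor achieved in polynomial time | NP-hard factor |
|---|---|---|
| SIC | $1+\ln(1+\Gamma)$ | $\ln\Gamma-3\ln\ln\Gamma-O(1)$ |
| Optimal | $(1+o(1))\frac{\ln\Gamma}{\ln\ln\Gamma}$ | $(1-o(1))\frac{\ln\Gamma}{\ln\ln\Gamma}$ |
| SIC with residual $\varepsilon$ | $1+\frac{\ln(1/\varepsilon)}{1-\sqrt\varepsilon}$ | $\ln\frac1\varepsilon-3\ln\ln\frac1\varepsilon-O(1)$ |
| Optimal, any SNR | $160\lceil\sqrt K\rceil$ | $K^{2/5-\eta}$ |
| SIC, any SNR | not treated | $K^{1-\eta}$ |

In the first three rows, the algorithms lose a further factor $1+\delta$, for any chosen $\delta>0$. Hardness in these rows holds for each sufficiently large fixed bound on $\Gamma$, or each sufficiently small fixed $\varepsilon$, with $K$ unbounded. The last two rows show that, unless P = NP, the more powerful receiver has the polynomially smaller approximation threshold. Their hard instances have SNR exponential in a power of $K$.

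All factors refer to rates, with arbitrary gain matrices and without time sharing or rate splitting.

The first algorithm never searches over decoding orders. It lets each receiver discard, free of charge, as many interferers as its total capacity could ever decode. Hardness at bounded SNR comes from hypergraph coloring, and shows that the loss of this relaxation is asymptotically unavoidable.

Several ingredients are borrowed. The observation that limited dynamic range limits the number of decodable signals is familiar in work on SIC; see, e.g., [6, 7]. We use Yates's scaling argument [8], the LP description of a sum of largest terms [9], and the hypergraph coloring theorem of Guruswami and Lee [10].

## 2. PRELIMINARIES

As in [1], $G_{mk}\ge0$ is the gain from transmitter $m$ to receiver $k$, normalized by the noise power, and $p_k\in[0,P_k]$ is the $k$th transmit power. We assume $K\ge2$ and $G_{kk}P_k>0$. The data are rational and written in binary. Put

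$$\Gamma=\max_k\sum_{m=1}^K G_{mk}P_m,\qquad L=\ln(1+\Gamma).$$

When the receiver $k$ is understood, write $v_m=G_{mk}p_m$ and $v(U)=\sum_{m\in U}v_m$. Rates are in nats. A rate $R$ corresponds to the signal-to-interference-plus-noise ratio (SINR) threshold $T=e^R-1$.

An *SIC receiver* $k$ supports $R$ if there are distinct indices $m_1,\dots,m_d$, with $m_d=k$, such that

$$v_{m_i}\ge T\Big(1+\sum_{m\notin\{m_1,\dots,m_i\}}v_m\Big),\qquad i=1,\dots,d. \tag{1}$$

An *optimal receiver* $k$ supports $R$ if there is a set $D\ni k$ such that

$$|U|\,R\le\ln\Big(1+\frac{v(U)}{1+v(D^c)}\Big)\qquad\text{for all }U\subseteq D. \tag{2}$$

By [4, Theorem 1], condition (2) at all receivers describes exactly the common rates in the capacity region with Gaussian point-to-point codes. Condition (1) implies (2) with $D=\{m_1,\dots,m_d\}$. Indeed, each member of $U$ has SINR at least $T$ against $1+v(D^c)$ plus the later members of $U$, and these inequalities telescope.

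Let $R_{\rm SIC}(p)$ and $R_{\rm OPT}(p)$ be the largest rates supported by all receivers. Let $R^*_{\rm SIC}\le R^*_{\rm OPT}$ be their maxima over $p$. An *$\alpha$-approximation* returns $p$ with $R(p)\ge R^*/\alpha$. A given $p$ can be evaluated in polynomial time, by greedy decoding for (1) and by [4, Lemma 2] for (2).

Taking $U=D$ and $U=\{k\}$ in (2) gives

$$|D|\,R\le L,\qquad v_k\ge T\big(1+v(D^c)\big). \tag{3}$$

Every optimal threshold considered below lies in $[T_{\min},T_{\max}]$. Here $T_{\min}$ is the smallest SINR at full power without cancellation, and $T_{\max}=\min_kG_{kk}P_k$. Note that $T_{\max}/T_{\min}\le1+\Gamma$.

The next lemma describes how an optimal receiver can fail. Like [4, Lemma 2], it sorts the signals by power.

**Lemma 1.** *At receiver $k$, group some interferers with the thermal noise, and let $Z_0$ be the total power of this group. Let $w_1\le\dots\le w_n$ be the powers of the remaining signals, including $k$, and put $Z_i=Z_0+w_1+\dots+w_i$. If the optimal receiver does not support $r>0$, there is an index $j$ such that*

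$$v_k\le w_j<(1-e^{-r})Z_j,\qquad Z_j<e^{(j-i)r}Z_i\quad(0\le i<j).$$

*Proof.* Let $j$ be the smallest minimizer of $e^{-ir}Z_i$ over $0\le i\le n$. Let $D$ consist of the signals in positions above $j$. Any $u$ of them form a set $U$ with $Z_j+v(U)\ge Z_{j+u}\ge e^{ur}Z_j$. Thus $D$ satisfies the inequalities in (2) at rate $r$.

It follows that $k\notin D$, so $j\ge1$ and $w_j\ge v_k$. The strict inequalities between the $Z_i$ follow from the choice of $j$. The case $i=j-1$ gives the bound on $w_j$. ∎

## 3. MAX-MIN POWER CONTROL WITH UNRESTRICTED INTERFERENCE CANCELLATION

### 3.1. A guarantee in terms of the SNR

For $T\in[T_{\min},T_{\max}]$ and $R=\ln(1+T)$, put $d=\min\{K,\lfloor L/R\rfloor\}$. This is the largest $d\le K$ with $(1+T)^d\le1+\Gamma$, and it is at least one. Let $I_k(p)$ be one plus the interference at receiver $k$ after its $d-1$ largest terms are deleted. We relax the decoding conditions to

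$$G_{kk}p_k\ge T\,I_k(p),\qquad 0\le p_k\le P_k\qquad\text{for all }k. \tag{4}$$

By (3), this system is feasible whenever $R\le R^*_{\rm OPT}$.

The set defined by (4) need not be convex. Reversing its first inequality gives a polyhedron, and the resulting LP problem finds a solution of (4):

$$
\begin{aligned}
\max\ &\textstyle\sum_kp_k\\
\text{s.t. }&G_{kk}p_k\le T\Big(1+\sum_{m\ne k}(G_{mk}p_m-z_{mk})-(d-1)\tau_k\Big),\\
&z_{mk}\ge G_{mk}p_m-\tau_k,\quad z_{mk}\ge0,\quad\tau_k\ge0,\quad0\le p_k\le P_k.
\end{aligned}\tag{5}
$$

The same reversal is standard for Markov decision processes [11].

**Lemma 2.** *If (4) is feasible, every optimal $p$ in (5) satisfies (4).*

*Proof.* The sum of the $d-1$ largest interference terms equals

$$\min_{\tau\ge0}\Big[(d-1)\tau+\sum_{m\ne k}(v_m-\tau)_+\Big];$$

see [9]. Hence (5) maximizes $\sum p_k$ over the vectors $0\le p\le P$ with $G_{kk}p_k\le TI_k(p)$ for all $k$. The function $I_k$ is nondecreasing, does not depend on $p_k$, and satisfies $I_k(\theta p)<\theta I_k(p)$ for $\theta>1$.

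Let $q$ solve (4), so that $q>0$, and let $p$ be feasible in (5). Suppose that $\theta=\max_kp_k/q_k>1$. At a maximizing index,

$$G_{kk}p_k\le TI_k(\theta q)<\theta TI_k(q)\le\theta G_{kk}q_k=G_{kk}p_k,$$

a contradiction. Thus $p\le q$.

If $G_{kk}p_k<TI_k(p)$, it follows that $p_k<q_k\le P_k$. Then $p_k$ can be raised slightly without violating any constraint. So equality holds for all $k$ at an optimum. ∎

Let $\rho>1$ be the root of $\rho\ln\rho=L$. Then $\rho=(1+o(1))\ln\Gamma/\ln\ln\Gamma$ as $\Gamma\to\infty$.

**Theorem 1.** *For every $\delta\in(0,1]$, a vector $p$ satisfying both*

$$R_{\rm SIC}(p)\ge\frac{R^*_{\rm OPT}}{(1+\delta)(1+L)}\qquad\text{and}\qquad R_{\rm OPT}(p)\ge\frac{R^*_{\rm OPT}}{(1+\delta)\rho}$$

*can be computed in time polynomial in the input size and $1/\delta$.*

*Proof.* We may assume that $1/\delta$ is an integer. Test (4), using Lemma 2, at the $O(1+L/\delta)$ thresholds $T_{\min}(1+\delta)^i\le T_{\max}$, $i\ge0$. Keep the largest feasible threshold $T$ and its solution $p$. By concavity of $\ln(1+T)$, its rate satisfies $R\ge R^*_{\rm OPT}/(1+\delta)$.

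Fix a receiver $k$. Let $E$ be its $d-1$ deleted interferers and put $N=I_k(p)$, so that $v_k\ge TN$.

*SIC.* Decode the members of $E$ that are at least as strong as $k$, in decreasing order of power, and then decode $k$. At each stage the target has some power $v\ge v_k$. It competes with $N\le v/T$ and with at most $d-1$ members of $E\cup\{k\}$, none stronger than $v$. Its SINR $\sigma$ therefore satisfies $1/\sigma\le1/T+d-1$. Since $T\ge R$ and $dR\le L$,

$$\ln(1+\sigma)\ge\frac1{1/\sigma+1/2}\ge\frac1{1/R+d}\ge\frac R{1+L}.$$

*Optimal receiver.* Suppose that $r=R/\rho$ is not supported. Apply Lemma 1 with $Z_0=N$ and the $d$ signals in $E\cup\{k\}$. It gives

$$TN\le v_k<(1-e^{-r})e^{dr}N\le(e^{R/\rho}-1)e^{L/\rho}N=\rho(e^{R/\rho}-1)N.$$

By convexity, $\rho(e^{R/\rho}-1)\le e^R-1=T$, a contradiction. ∎

Letting $\delta\to0$ also shows that $R^*_{\rm OPT}\le(1+L)R^*_{\rm SIC}$ in every network.

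### 3.2. Imperfect cancellation

The concluding remarks of [1] point out that practical cancellation is imperfect. In the usual linear model [12], each cancelled signal leaves a fraction $\varepsilon\in(0,1)$ of its power. The term $\varepsilon\sum_{j<i}v_{m_j}$ is then added inside the parentheses in (1). Let $R^*_\varepsilon$ be the resulting max-min rate, and put $L_\varepsilon=\ln(1/\varepsilon)/(1-\sqrt\varepsilon)$.

**Theorem 2.** *For fixed rational $\varepsilon\in(0,1)$ and $\delta>0$, the rate $R^*_\varepsilon$ has a polynomial-time $(1+\delta)(1+L_\varepsilon)$-approximation, regardless of the SNR.*

*Proof.* Suppose that a receiver supports $R>0$ by decoding $n\ge2$ signals. Its first and last stages give $v_{m_1}\ge Tv_k$ and $v_k\ge\varepsilon Tv_{m_1}$. Hence $T\le1/s$, where $s=\sqrt\varepsilon$. Bernoulli's inequality yields

$$(1+T)^s\ge\frac{1+T}{1+(1-s)T}=1+\frac{sT}{1+(1-s)T}\ge1+\varepsilon T.$$

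Let $Y_i$ be the total power present before stage $i$, including noise and residuals. Let $Y_{n+1}$ be the power left if the desired signal is also cancelled. Since $v_{m_i}\ge Y_iT/(1+T)$,

$$Y_{i+1}=Y_i-(1-\varepsilon)v_{m_i}\le Y_i\frac{1+\varepsilon T}{1+T}\le Y_ie^{-(1-s)R}.$$

On the other hand, $Y_{n+1}\ge\varepsilon Y_1$. Therefore $nR\le L_\varepsilon$.

Now use $d=\min\{K,\max\{1,\lfloor L_\varepsilon/R\rfloor\}\}$, and let $I_k$ retain a fraction $\varepsilon$ of the deleted terms. Then (4) is feasible for $R\le R^*_\varepsilon$. Lemma 2 still holds after the subtracted terms in (5) are multiplied by $1-\varepsilon$.

If $d=1$, a solution of (4) supports $R$ without cancellation. Otherwise $dR\le L_\varepsilon$, and the SIC argument of Theorem 1 applies, because $N$ now covers all residuals. The ratio $L_\varepsilon/R$ may be computed from above to small relative error, which is absorbed in $\delta$. ∎

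### 3.3. A guarantee in terms of the number of links

At very high SNR, a receiver can decode many interferers at little cost, provided that they lie far above its noise floor. We therefore count only the interferers whose maximum power is near that floor. Transmitters with a wide range of usable powers are spread over their range.

**Theorem 3.** *The rate $R^*_{\rm OPT}$ has a deterministic polynomial-time $160\lceil\sqrt K\rceil$-approximation, regardless of the SNR.*

*Proof.* Fix $T$ and $R=\ln(1+T)$, and put

$$W=\lceil\sqrt K\rceil,\quad\lambda=\max\{3,1+T\},\quad\Delta=\ln\lambda,\quad H=W\Delta,\quad\Lambda=e^H=\lambda^W.$$

Choose an integer $b\in[4H/R,5H/R]$. We give a procedure that either rejects $T$ or achieves the rate $r=R/(80W)$. It never rejects when $R\le R^*_{\rm OPT}$. Running it at the thresholds $2^iT_{\min}\le T_{\max}$, and keeping the largest accepted one, proves the theorem.

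*Step 1: lower bounds on the powers.* For $N\ge1$, let

$$M_k(N)=\{m\ne k:\ G_{mk}P_m\le TN\Lambda^2\}.$$

Given a vector $l$, take the terms $G_{mk}l_m$ with $m\in M_k(N)$ and delete the $b$ largest, or all of them if there are fewer. Let $N_k(l)$ be the least $N$ that is at least one plus the remaining sum. That sum is a right-continuous step function of $N$ with at most $K$ pieces. So $N_k(l)$ exists, is computable by sorting, and is nondecreasing in $l$.

Suppose that $p^*$ supports $R$. At receiver $k$, take $D$ from (2) and put $N=1+v(D^c)$. Condition (2) for $U=D\cap M_k(N)$ gives

$$|U|R\le\ln(1+KT\Lambda^2)\le\ln K+R+2H\le4H.$$

Hence $|U|\le b$ and $N_k(p^*)\le N$. By (3),

$$TN_k(l)\le G_{kk}p^*_k\qquad\text{whenever }l\le p^*. \tag{6}$$

Start from $l_k=T/G_{kk}$. While some $k$ has $2G_{kk}l_k<TN_k(l)$, double $l_k$. Reject $T$ if some $l_k$ exceeds $P_k$. By (6), the inequality $l\le p^*$ is preserved when $p^*$ exists, so there is no rejection in that case. The number of doublings is polynomial in the input size. On acceptance, write $N_k=N_k(l)$. Then $G_{kk}l_k\ge TN_k/2$.

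*Step 2: spreading.* Call $m$ *pinned* if $l_m\ge P_m/\Lambda$, and set $p_m=l_m$. Call the other transmitters *free*, and set $p_m=P_m\lambda^{-\xi_m}$ with $\xi_m\in\{0,\dots,W-1\}$. In both cases $l_m\le p_m\le P_m$.

Divide received powers into the cells $(\lambda^i,\lambda^{i+1}]$, $i\in\mathbb Z$. Free signals can reach at most $K^2W\le W^5$ receiver–cell pairs. For independent uniform $\xi_m$, the number $X$ of free signals in one such pair satisfies $\mathbb E\,2^X\le(1+1/W)^K\le e^W$. The sum of these expectations is at most $W^5e^W\le2^{5W}$.

The method of conditional expectations [13] therefore finds a choice with $X\le5W$ for every pair. Every interval $(v/\lambda,v]$ then contains at most $10W$ free signals at each receiver.

*Step 3: decoding.* At receiver $k$, group with the noise all signals of zero power and all pinned members of $M_k(N_k)$ that were not deleted. Then $Z_0\le N_k$. Pinned interferers outside $M_k(N_k)$ have power above $TN_k\Lambda$. So for $v\le TN_k\Lambda$, the interval $(v/\lambda,v]$ contains at most

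$$B=1+b+10W\le16H/R$$

of the remaining signals. Note that $Br\le\Delta/5$, $Kr\le H$ and $r\le R/5$.

Suppose that $r$ is not supported. Take $j$ from Lemma 1 and put $v=w_j$. Then

$$TN_k/2\le v<rZ_j<re^{Kr}N_k\le TN_k\Lambda.$$

Let $i$ be the number of remaining signals of power at most $v/\lambda$. Then $1\le j-i\le B$, and summing over successive intervals gives

$$Z_i\le N_k+\frac{Bv}{\lambda-1}\le\frac{2v}T+\frac{3Bv}{2\lambda}.$$

We also have $R/T\le3\Delta/\lambda$. For $T\ge2$ the left side is $\Delta/(\lambda-1)$, and for $T<2$ the right side is $\ln3>1$. Thus $v<re^{Br}Z_i$ implies

$$1<e^{Br}\Big(\frac{2r}T+\frac{3Br}{2\lambda}\Big)\le\frac32\,\Delta e^{-4\Delta/5}\le\frac{15}{8e}<1,$$

a contradiction. ∎

## 4. COMPUTATIONAL COMPLEXITY

We now show that Theorems 1 and 2 are asymptotically optimal, and then turn to the dependence on $K$. In all reductions, $P_k=1$ for every $k$, and unspecified gains are zero.

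### 4.1. Bounded SNR

We use the following result of Guruswami and Lee [10, Theorem 1.1]. For all fixed integers $Q,c,q\ge2$, it is NP-hard to distinguish between two cases for a $Qc$-uniform hypergraph:

- **Yes:** there is a $c$-coloring in which every edge contains at least $Q-1$ vertices of each color.
- **No:** every $q$-coloring has a monochromatic edge.

In our reduction, colors are power levels. A balanced edge produces a geometric ladder of signals that can be cancelled one at a time. A monochromatic edge produces many signals of nearly equal power.

**Theorem 4.** *For every sufficiently large fixed $\Gamma_0$, on networks with $\Gamma\le\Gamma_0$, it is NP-hard to approximate*

*(a) $R^*_{\rm SIC}$ within $\ln\Gamma_0-3\ln\ln\Gamma_0-O(1)$;*

*(b) $R^*_{\rm OPT}$ within $(1-o(1))\ln\Gamma_0/\ln\ln\Gamma_0$.*

*Moreover, (c) for every sufficiently small fixed $\varepsilon$, it is NP-hard to approximate $R^*_\varepsilon$ within $\ln\frac1\varepsilon-3\ln\ln\frac1\varepsilon-O(1)$.*

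*The $O(1)$ terms are bounded by absolute constants, and $o(1)$ refers to $\Gamma_0\to\infty$.*

*Proof.* Let $n$ be the largest integer with $2n^3e^n\le\Gamma_0$. Then $n=\ln\Gamma_0-3\ln\ln\Gamma_0-O(1)$. For an integer $b\in[1,n]$, chosen below, put

$$\lambda=1+1/n,\quad c=n^2,\quad Q=n^3,\quad h=Qc=n^5,\quad S=bn^{-4}.$$

Let $J$ be the largest integer with $\lambda^J\le n\lambda^c$, and let $q=J+1$. Given an $h$-uniform hypergraph, build two kinds of links.

- Each vertex has a link with direct gain $\lambda^cn^{-4}$. Its receiver hears no interference.
- Each edge $e$ and each $j\in\{0,\dots,J\}$ have a *checking link* with direct gain $S$. Its receiver hears every vertex of $e$ with gain $S\lambda^{j+1}$.

Since $n$ is fixed, the construction has polynomial size. Since $\lambda^c\le e^n$, we have $\Gamma\le2n^3e^n\le\Gamma_0$.

*Yes case.* Give a vertex of color $i\in\{0,\dots,c-1\}$ the power $\lambda^{-i}$, and give the checking links full power. Vertex links then have SNR at least $n^{-4}$.

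Each color occurs at most $Q+c-1\le n^3+n^2$ times in an edge. At a checking receiver, for any $v$, the interferers of power at most $v$ therefore have total power at most

$$(n^3+n^2)\,v\sum_{i\ge0}\lambda^{-i}=Av,\qquad A=n^2(n+1)^2.$$

Decode in decreasing order of power until the desired signal is reached. A target of power $v\ge S$ competes with power at most $1+Av$. Even with one extra unit of noise, every stage has SINR at least $1/(A+2/S)$. Hence

$$R^*_{\rm OPT}\ge R^*_{\rm SIC}\ge n^{-4}\big(1-O(1/b)\big). \tag{7}$$

*No case.* Suppose that some powers support a rate $r\ge n^{-5}$. The vertex links force each vertex power to be at least $1/(n\lambda^c)>\lambda^{-J-1}$. Color a vertex $j$ if its power lies in $(\lambda^{-j-1},\lambda^{-j}]$. Some edge $e$ is monochromatic, say of color $j$. The checking receiver $(e,j)$ hears $h$ interferers with powers in $(S,\lambda S]$, and its desired signal has power at most $S$.

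With SIC, the first stage has SINR at most $\lambda/(h-1)$. Thus

$$R^*_{\rm SIC}\le n^{-5}\big(1+O(1/n)\big). \tag{8}$$

With an optimal receiver, let $u=|D|$. Since $r>0$, the set $D$ contains only signals that the receiver hears. So $v(D)\le u\lambda S$ and $v(D^c)\ge(h+1-u)S$. Condition (2), together with $\ln(1+\lambda x)\le\lambda\ln(1+x)$, gives

$$ur\le\lambda f(u),\qquad f(u)=\ln\frac{1+(h+1)S}{1+(h+1-u)S}.$$

The function $f$ is convex on $[0,h+1]$ and $f(0)=0$. Therefore $f(u)/u\le f(h+1)/(h+1)$, and

$$R^*_{\rm OPT}\le\lambda n^{-5}\ln(1+2bn). \tag{9}$$

For (a), take $b=n$. The ratio of (7) to (8) is $n-O(1)$.

For (b), take $b=\lceil\ln n\rceil$. The ratio of (7) to (9) is $(1-o(1))n/\ln n$.

For (c), take $\Gamma_0=1/\varepsilon$ and $b=n$. The residuals at any receiver total at most $\varepsilon\Gamma\le1$, so the lower bound in (7) holds for $R^*_\varepsilon$. The upper bound (8) holds because $R^*_\varepsilon\le R^*_{\rm SIC}$. ∎

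### 4.2. Unbounded SNR

The next two reductions start from graph 3-colorability and 3-SAT, which are NP-complete [14].

**Theorem 5.** *For every fixed $\eta>0$, it is NP-hard to approximate $R^*_{\rm SIC}$ within $K^{1-\eta}$.*

*Proof.* Take a graph on $n$ vertices and a large integer $C$. Each vertex $u$ has an interference-free link with direct gain $2^{9C}$; write its power as $2^{x_u}$. For each edge $\{u,w\}$ and each integer $i$ with $|i|\le3C$, add a checking link with direct gain $2^C$. Its receiver hears $u$ with gain $2^{14C}$ and $w$ with gain $2^{14C+i}$.

Given a 3-coloring, assign the values $x_u\in\{0,-4C,-8C\}$ by color, and give the checking links full power. At every checking receiver, both interferers have power at least $2^{3C}$, and their powers differ by a factor of at least $2^C$. Decoding the strongest signal first gives SINR at least $2^C/3$ at every stage. Vertex links have SNR at least $2^C$.

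Conversely, suppose that the threshold $T=2$ is supported. Then $x_u\in(-9C,0]$ for all $u$. At each checking receiver, both interferers are stronger than the desired signal, so both must be cancelled. The one decoded first must have at least twice the power of the other. Thus $|x_u-x_w-i|\ge1$ for all integers $|i|\le3C$, which forces $|x_u-x_w|>3C$. Cutting $(-9C,0]$ into three equal intervals gives a proper 3-coloring.

The gap in rates is $\Omega(C)$, while $K=O(n^2C)$. Take $C$ to be a sufficiently high fixed power of $n$. ∎

An optimal receiver tolerates a collision between two signals, so a different construction is needed. We force large bundles of transmitters to use nearly the same power, and let each bundle act as one variable.

**Theorem 6.** *For every fixed $\eta>0$, it is NP-hard to approximate $R^*_{\rm OPT}$ within $K^{2/5-\eta}$.*

*Proof.* Take a 3-SAT formula with $n$ variables and clauses in total. For an integer $s\ge18$, put $C=s^2$, $h=30s^3$ and $\Lambda=2^C$. The *level* of a power $v$ is $\log_\Lambda v$. Write $x_m\le0$ for the level of $p_m$.

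*Floors.* Call $\ell\ge0$ a *$\kappa$-floor* of a receiver if its desired signal has level above $\ell$ and, for every $t>0$, at most $\kappa t$ signals have level in $(\ell,\ell+t]$. We need two facts.

First, a receiver that supports the rate $\ln4$ has a $C$-floor. Take $\ell=\log_\Lambda(1+v(D^c))$. The desired signal lies above $\ell$ by (3), and every signal above $\ell$ belongs to $D$. If $u$ signals lie in $(\ell,\ell+t]$, then (2) gives $4^u\le1+u\Lambda^t\le2^u\Lambda^t$. Hence $u\le Ct$.

Second, a receiver with a $1$-floor $\ell$ supports the rate $\ln(\Lambda/K)$. Let $D$ consist of the signals above $\ell$. Then $1+v(D^c)\le K\Lambda^\ell$, and any $u$ members of $D$ include one of level at least $\ell+u$. This gives (2).

*Bundles.* A bundle $A$ consists of $M\ge40Ch$ links and has a set of *states*. We use

- one reference bundle, with the single state $0$;
- one bundle per clause, with states $0,-h,-2h$;
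- one bundle per positive literal, with states $0,-3h$;
- one bundle per negative literal, with states $0,-6h$.

Let $-F_A$ be the lowest state of $A$. The direct gains in $A$ are $\Lambda^{F_A+1}$, and the cross gains within $A$ are $\Lambda^{F_A}$. Cross gains between bundles are specified below.

Suppose that all receivers have $C$-floors, and put $z_A=\min_{m\in A}x_m$. Since floors are nonnegative, $z_A>-F_A-1$. Every floor $\ell$ of a receiver in $A$ is at least $z_A+F_A$. Otherwise the other $M-1$ members would all arrive in $(\ell,F_A]$, which would give $M-1\le6Ch$.

Call $m\in A$ a *core* member if $x_m<z_A+1$, and a *stray* otherwise. The receiver of a member attaining $z_A$ has its floor in $[z_A+F_A,z_A+F_A+1)$. All strays arrive there above the floor, at levels at most $F_A$. Consequently,

$$A\text{ has at most }C|z_A|<7Ch\text{ strays.} \tag{10}$$

Also, every core member has its floor in $[z_A+F_A,\ z_A+F_A+2)$.

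*Tests.* A test has two distinct bundles $A,B$ and integer parameters $q$, $w\in[1,h]$ and $\beta\ge1$. Choose $\gamma=\lceil3h/w\rceil\le4h/w$ disjoint groups in $A$, each with $10Cw$ members. Assign to each group $\lfloor2C\beta/\gamma\rfloor+1$ receivers of $B$, which hear its transmitters with gain $\Lambda^{F_B+2-q}$. No receiver is assigned twice in the whole construction. The test uses at most $2C\beta+4h/w$ receivers and has two properties.

**(S)** *If all receivers have $C$-floors and $|z_B|\le\beta$, then $z_A-z_B\notin[q,q+w]$.*

By (10), fewer than $7h/(5w)\le\gamma/2$ groups contain more than $5Cw$ strays. The other groups are heard by more than $C\beta$ receivers of $B$. By (10) again, one of these belongs to a core member; let $\ell$ be its floor. If $z_A-z_B\in[q,q+w]$, at least $5Cw$ core members of $A$ arrive there at levels in

$$[z_B+F_B+2,\ z_B+F_B+w+3)\subseteq(\ell,\ell+4w].$$

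This contradicts the definition of a $C$-floor.

**(P)** *Suppose that all members of $A$ and $B$ transmit at the levels of states $a_A$ and $a_B$, respectively. If $a_A-a_B\le q-2$ or $a_A-a_B\ge q+10Cw$, then the receivers used by the test have $1$-floors.* We then say that these states *pass* the test.

Take $\ell=a_B+F_B\ge0$. The desired signal has level $\ell+1$, and the rest of $B$ has level $\ell$. The group of $10Cw$ signals has level at most $\ell$ or at least $\ell+10Cw+2$. This proves (P). The same $\ell$ is a $1$-floor for any receiver of $B$ that is used by no test.

*Encoding the formula.* We install three families of tests.

(i) Let $B$ be the reference bundle and let $\beta=1$. For each other bundle $A$ and each pair of its consecutive states $a'<a$, start with $q=a'+2$. While $q\le a-10C$, install a test of width $w=\lfloor(a-q)/(10C)\rfloor$ and increase $q$ by $w$. Every state of $A$ passes these tests.

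Each width satisfies $w\le18s\le C$ and occurs at most $11C/w$ times. For each pair $a',a$, the number of receivers used is therefore at most

$$\sum_{w\le18s}\frac{11C}w\Big(2C+\frac{4h}w\Big)=O(s^5).$$

Suppose that all receivers have $C$-floors. By (S), $z_A-z_B\notin[a'+2,a-10C]$, and we know that $z_B\in(-1,0]$. So $z_A$ is within $11C$ of a unique state, which we call the *decoded state* of $A$. If this is the lowest state, then $z_A$ is within $2$ of it, because $z_A>-F_A-1$.

(ii) For each variable, let $B$ and $A$ be the bundles of its positive and negative literal. Install one test with $q=-3h-4$, $w=8$ and $\beta=7h$. It uses $O(s^5)$ receivers. By (S), the two decoded states cannot both be lowest. The other three pairs of states have differences $0$, $3h$ and $-6h$, and they pass.

(iii) For each clause bundle $A$ and each $i\in\{0,1,2\}$, let $B$ be the bundle of the clause's $i$th literal. Install $44s$ tests with $w=s$ and $\beta=11C$, whose intervals tile $[-ih-22C,-ih+22C]$. They use $O(s^5)$ receivers in total. By (S), the decoded states cannot be $-ih$ for $A$ and $0$ for $B$. Every other pair of states has a difference at distance at least $h$ from $-ih$. Such a pair passes, since $h\ge22C+10Cs$.

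All tests together use $O(ns^5)$ receivers. We can therefore take $M=O(ns^5)$, which gives $K=O(n^2s^5)$. The gains have bit length polynomial in $s$.

Suppose that the formula is satisfiable. Put true literals in their lowest state and false literals in state $0$. Put each clause in a state $-ih$ whose $i$th literal is true. All tests are passed, so $R^*_{\rm OPT}\ge C\ln2-\ln K$.

Conversely, suppose that the rate $\ln4$ is supported. Declare a literal true if its decoded state is the lowest one. By (ii), no two complementary literals are true. By (iii), every clause contains a true literal. So the formula is satisfiable.

Taking $s$ to be a sufficiently high fixed power of $n$, we obtain a gap $\Omega(s^2)$ that exceeds $K^{2/5-\eta}$ for large $n$. ∎

## 5. NUMERICAL EXAMPLE

The table evaluates the factors in Theorem 1, rounded upward and without the factor $1+\delta$. They are worst-case guarantees for any number of links, and not simulation results.

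| Total SNR $\Gamma$ | 10 dB | 20 dB | 30 dB | 40 dB |
|---|---|---|---|---|
| SIC, $1+L$ | 3.4 | 5.7 | 8.0 | 10.3 |
| Optimal receivers, $\rho$ | 2.6 | 3.7 | 4.6 | 5.5 |

With 20 dB of cancellation, that is, $\varepsilon=0.01$, Theorem 2 gives a factor below $6.2$ at every SNR. Theorem 4 is asymptotic, and does not assert that these particular values are best possible.

## 6. CONCLUDING REMARKS

For arbitrary gains and large SNR, no polynomial-time search over decoding orders can improve the leading term of the guarantee given by the LP problem (5), unless P = NP. This holds for SIC and for optimal receivers. The corresponding statement holds for imperfect SIC as the residual tends to zero.

The dependence on $K$ alone is not fully determined. For optimal receivers, the exponent lies between $2/5$ and $1/2$. For SIC, we proved only that it is at least $1$. Our hard instances also use freely chosen gains, so better guarantees may exist under geometric path loss. The lower bounds do not cover time sharing, rate splitting or structured codes.
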